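# LATTICE POINTS, LOGISTIC REGRESSION, AND RAPID MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dinwoodie, Dobra, and Huber gave a Markov chain for logistic regression on one equally spaced covariate that is irreducible when all column sums are positive. Under the same hypothesis, its lazy Metropolis version is shown to mix in time polynomial in the sample size, for the uniform and hypergeometric distributions and all values of the sufficient statistics. When some column sums vanish, two entries $-1$ at a time suffice for connectivity. For two equally spaced covariates, polynomial mixing is proved for the moves of Hara, Takemura, and Yoshida when the column sums are at least 2, and for a larger set of moves of bounded degree when they are positive. For four or more covariates no bound on the degree guarantees connectivity.

## 1. Introduction

This paper strengthens an irreducibility theorem for logistic regression to a polynomial bound on the mixing time, and examines how far such a bound extends to several covariates.

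An exact test for a logistic model averages over the set $S_0$ of nonnegative two-row tables that share the column sums and sufficient statistics of the data. We assume throughout that each covariate has equally spaced levels. For one covariate, Theorem 3.1 of Chen, Dinwoodie, Dobra, and Huber (2005) states that the collection $M$ of differences of adjacent minors connects $S_0$ if the column sums are positive. In general $M$ connects $S_0$ through a larger set $S_1$, in which every empty column may have $-1$ in its bottom row.

Hara, Takemura, and Yoshida (2010) gave a detailed proof of that theorem, and showed that parallelogram moves connect $S_0$ for two covariates with positive column sums. They conjectured the same for any number of covariates, and even for parallelograms with a short side. Kashimura, Numata, and Takemura (2013) studied the underlying separation problem and found an obstruction in dimension three.

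These results concern connectivity. We know of no earlier mixing bound for these chains that holds on every $S_0$ with positive column sums and is polynomial in both the number of levels and the sample size. For one covariate and column sums 1 the tables are integer partitions in a rectangle, which Bhakta, Cousins, Fahrbach, and Randall (2017) sample with a chain that changes the size of the partition. Tables can also be sampled with the network method of Mehta, Patel, and Senchaudhuri (2000). Our question is whether the local chain, which stores only one table, can be slow.

The main result is Theorem 4.1. For one covariate and positive column sums, the chain with moves $M$ mixes in polynomial time, whatever the sufficient statistics are. For arbitrary column sums the same holds on $S_1$, and any two tables of $S_0$ are joined by a shortest possible path that never has more than two entries $-1$. The exponent of the polynomial is an absolute constant, but a large one.

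In §5 we turn to $m\ge2$ covariates. For $m=2$, Theorem 5.1 gives polynomial mixing with parallelogram moves when the column sums are at least 2, and with moves of at most nine successes when they are positive. Parallelograms with a short side do not even connect. For $m\ge4$, Theorem 5.2 shows that no bound on the size of the moves suffices, even with positive column sums. For every $m$, Theorem 5.3 restores connectivity with adjacent moves by allowing a total deficit of $m+1$ in the bottom row.

The tools are in §3. We use canonical paths with a complementary encoding, following Jerrum and Sinclair (1989). Routing paths through balanced subsets of coordinates is the strategy of Morris and Sinclair (2004) for knapsack problems. Our subsets come from vertices of sliced cubes, as in Grinberg and Sevast'yanov (1980) and Beck and Fiala (1981). Since our constraints are equations, we also need a rounding result, Proposition 3.1, that lands exactly in $S_0$.

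## 2. Notation and Examples

Let $G\subset Z^m$ be a product of finite intervals of integers, with $c=|G|$. Its points are called cells, or columns. Column $p$ has a fixed sum $b_p\ge0$. We identify a table with its top row of successes $x\in Z^G$, the bottom row being $b-x$. Put $Tx=\sum_p x_p\,(1,p)$, and for $t\in Z^{m+1}$ let

$$P:=\{\xi\in\mathbf R^G:0\le\xi\le b,\ T\xi=t\},\qquad S_0:=P\cap Z^G .$$

We write $e_p$ for the unit vectors of $Z^G$ and $\|\cdot\|$ for the $L^1$ norm. The moves that relocate at most $k$ successes form the set

$$M_k:=\{z\in Z^G:Tz=0,\ 0<\|z\|\le2k\}.$$

**Example 2.1** (Moves). The set $M_2$ consists of the parallelogram moves of Hara, Takemura, and Yoshida. These are the nonzero vectors $e_q+e_r-e_p-e_{p'}$ with $p+p'=q+r$. For $G=\{1,\dots,c\}$ put $\delta_i=e_{i+1}-e_i$. The moves of Chen *et al.*, taken with both signs, are

$$M:=\{\delta_i-\delta_j:1\le i,j<c,\ i\ne j\}\subset M_2 .$$

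Their set $S_1$ is the set $S_0$ formed with the bounds $b_i^+:=\max\{b_i,1\}$ in place of $b_i$. A success in an empty column corresponds to a bottom entry $-1$.

Let $N\ge\max\{2,\sum_pb_p\}$ be an integer. A distribution $\pi$ on $S_0$ is *$N$-regular* if $\pi(x)\propto\prod_pw_p(x_p)$, where $w_p>0$ on $\{0,\dots,b_p\}$ and the ratios $w_p(j+1)/w_p(j)$ are nonincreasing in $j$ and lie in $[1/N,N]$. On $S_1$ the definition is read with $b^+$ in place of $b$.

**Example 2.2** (Distributions). The uniform distribution has $w_p=1$, and the hypergeometric distribution of conditional inference has $w_p(j)=\binom{b_p}{j}$. Both are $N$-regular when $N\ge2$ is the sample size.

Let $\mathcal M=-\mathcal M$ be a finite set of moves. The *chain with moves $\mathcal M$* is the lazy Metropolis chain. From $x$ it holds with probability $1/2$. Otherwise it draws $z$ uniformly from $\mathcal M$ and goes to $x+z$ with probability $\min\{1,\pi(x+z)/\pi(x)\}$, where $\pi=0$ off the state space. Let $t_{\rm mix}(\epsilon)$ be the number of steps needed to come within $\epsilon$ of $\pi$ in total variation from every start. We say the chain *mixes rapidly* if

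$$t_{\rm mix}(\epsilon)\le N^{\kappa}\log(1/\epsilon)\qquad(0<\epsilon\le1/2),\tag{1}$$

where $\kappa$ is an absolute constant, independent of $G$, $b$, $t$ and $\pi$.

We use the following bound of Sinclair (1992). Let $K$ be a lazy kernel reversible for $\pi$. Suppose each ordered pair $x\ne y$ is assigned a simple path $\gamma_{xy}$ of at most $\ell$ transitions, and that every transition $(v,v')$ satisfies

$$\sum_{\gamma_{xy}\ni(v,v')}\pi(x)\pi(y)\le\varrho\,\pi(v)K(v,v').$$

Then

$$t_{\rm mix}(\epsilon)\le\big\lceil\varrho\,\ell\,\log\big(1/(\epsilon\min\pi)\big)\big\rceil .\tag{2}$$

Two standard facts about polytopes will also be needed. The graph of vertices and edges of a polytope is connected. If a polytope is cut from a box by $d$ linear equations, then on a face of dimension $k$ all but at most $k+d$ coordinates are constantly equal to one of their bounds.

## 3. Rounding and Canonical Paths

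In this section $m\le2$ and all $b_p\ge1$, so that $c\le N$. When $m=1$ we regard $G$ as the rectangle $G\times\{0\}\subset Z^2$.

**Lemma 3.1.** If a cell $q$ lies in the convex hull of cells $p_1,p_2,p_3$, then $p_i+p_j-q\in G$ for some $i\ne j$.

*Proof.* In a given coordinate, $q$ lies weakly between $p_i$ and $p_j$ for at least two of the three pairs. Some pair therefore works in both coordinates. For that pair, $p_i+p_j-q$ also lies between $p_i$ and $p_j$ in both coordinates. □

The next proof works with a smallest triangle, as does Lemma 4.13 of Kashimura, Numata, and Takemura (2013).

**Proposition 3.1.** If $\xi\in P$ has at most four nonintegral coordinates, then some $x\in S_0$ has $\|x-\xi\|\le9$.

*Proof.* Take a vertex $\xi'$ of $\{\zeta\in P:\lfloor\xi\rfloor\le\zeta\le\lceil\xi\rceil\}$. It has at most three nonintegral coordinates, so its fractional parts sum to $0$, $1$ or $2$. If the sum is $0$, take $x=\xi'$. If it is $2$, the fractional parts of $b-\xi'$ sum to $1$, and we exchange the two rows. So assume the sum is $1$.

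Put $x^0=\lfloor\xi'\rfloor$, so that $\|x^0-\xi\|\le4$. Call a cell $p$ *open* if $x^0_p<b_p$, and *closed* otherwise. A closed cell has $x^0_p\ge1$. We have $t-Tx^0=(1,g)$, where $g$ is a lattice point in the convex hull of the open cells. It suffices to find $\eta$ with $T\eta=(1,g)$ and at most five nonzero entries, each of them $+1$ at an open cell or $-1$ at a closed cell. Then $x=x^0+\eta$ will do.

If $g$ is open, take $\eta=e_g$. If $g$ is closed and lies on a segment between open cells, let $h,h'$ be the open cells of that segment nearest to $g$ on either side. The cell $h+h'-g$ is strictly between them, hence closed, and we take $\eta=e_h+e_{h'}-e_{h+h'-g}$.

Assume from now on that neither case holds. Then $g$ is interior to a triangle $\Delta$ with open vertices $h_1,h_2,h_3$. Choose $\Delta$ of least area. Its other lattice points are closed, since subdividing at an open one would give a smaller triangle around $g$. The point

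$$o=\tfrac12(h_1+h_2+h_3-g)$$

has all its barycentric coordinates in $(0,\frac12)$. If $o$ is the midpoint of distinct lattice points $p,p'\in\Delta$, then neither is a vertex of $\Delta$, and we take $\eta=e_{h_1}+e_{h_2}+e_{h_3}-e_p-e_{p'}$.

Suppose $o$ is not such a midpoint. Triangulate $\Delta$ into lattice triangles of area $\frac12$. Since $2o\in Z^2$, the point $o$ is a vertex or the midpoint of an edge of one of them. So $o$ is a lattice point, and we translate it to $0$. Now $\Delta$ contains no pair $\pm u$ of nonzero lattice points. Hence $0$ is on no segment between nonzero lattice points of $\Delta$.

Among triangles that contain $0$ and whose vertices are nonzero lattice points of $\Delta$, let $u_1u_2u_3$ have least area. By subdivision again, its only lattice points are $0$ and the $u_i$. The three triangles $0u_iu_j$ thus have area $\frac12$. Therefore $u_1+u_2+u_3=0$, and any two of the $u_i$ form a lattice basis. For integers $i,j\ge1$,

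$$(i+j-1)(u_1+u_2)=(iu_1+ju_2)+(j-1)u_1+(i-1)u_2 .$$

Since $u_1+u_2=-u_3\notin\Delta$, this shows that $iu_1+ju_2\notin\Delta$. The same holds for the other pairs. So all lattice points of $\Delta$ lie on the three rays through the $u_i$, with one vertex on each ray. Also $\Delta$ cannot contain both $2u_i$ and $2u_j$ for $i\ne j$, because their midpoint is $u_i+u_j$. After renumbering, for some $k\ge1$,

$$h_1=ku_1,\quad h_2=u_2,\quad h_3=u_3,\quad g=(k-1)u_1 .$$

By Lemma 3.1 with $q=0$, some $-u_i$ belongs to $G$.

If $k=1$, then $g=0$, and this $-u_i$ is closed because $g$ is on no segment between open cells. Take $\eta=\sum_{j\ne i}e_{u_j}-e_{-u_i}$.

If $k\ge2$, then $0$ and $u_1$ are closed. When $-u_1\in G$, it is closed for the reason just given, and we take

$$\eta=e_{h_1}+e_{h_2}+e_{h_3}-e_{u_1}-e_{-u_1}.$$

Otherwise we may assume $-u_2\in G$, and we take

$$\eta=\begin{cases}e_{h_1}+e_{h_3}-e_{-u_2}&\text{if $-u_2$ is closed,}\\ e_{h_1}+e_{h_2}+e_{-u_2}-e_0-e_{u_1}&\text{if $-u_2$ is open.}\end{cases}$$

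In every case $T\eta=(1,g)$. □

Applied to a vertex of $P$, the proposition shows that $S_0$ is nonempty whenever $P$ is.

We next need to exchange the columns of two tables gradually while keeping the constraints. A *pattern* is an element $\tau\in\{0,1,*\}^G$. A subset of $[0,1]^G$ *fits* $\tau$ if all its points $\lambda$ have $\lambda_p=\tau_p$ whenever $\tau_p\ne*$.

**Proposition 3.2.** There is a family $\mathcal T$ of at most $(2c)^{13}$ patterns, each with at most four stars, with the following property. For any vectors $a_p\in\mathbf R^3$ with sum $0$, the polytope

$$Q=\Big\{\lambda\in[0,1]^G:\sum_p\lambda_pa_p=0\Big\}$$

contains a polygonal path from $\mathbf 0$ to $\mathbf 1$ with at most $|\mathcal T|$ segments, each of which fits a pattern in $\mathcal T$.

*Proof.* Add indices with $a_p=0$ until there are $2^h<2c$ indices. These are deleted at the end. We define families $\mathcal T_h$ by induction, starting from $\mathcal T_0=\{*\}$. Group the $2^h$ indices into fixed pairs. A *child* of $\tau\in\mathcal T_{h-1}$ is a pattern with at most four stars that gives both members of the $i$th pair the symbol $\tau_i$ whenever $\tau_i\ne*$. Let $\mathcal T_h$ be the set of all children. Each $\tau$ has at most $3^8<2^{13}$ children, so $|\mathcal T_h|\le2^{13h}$.

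For $h=0$ the path is $Q=[0,1]$. For $h\ge1$, apply the induction hypothesis to the sums of the $a_p$ over the pairs, and duplicate each coordinate. This gives a path from $\mathbf 0$ to $\mathbf 1$ in $Q$. Its $j$th segment lies in the face $F_j$ of $Q$ on which the unstarred pairs of some $\tau^j\in\mathcal T_{h-1}$ take their prescribed values.

Each $F_j\cap F_{j+1}$ is a nonempty face, so we can choose a vertex in it. The points $\mathbf 0$ and $\mathbf 1$ are vertices of the first and last faces. Join these successive vertices by edges of the faces $F_j$. On an edge of $F_j$, all but at most four coordinates are constantly $0$ or $1$, so the edge fits a child of $\tau^j$.

Finally, if two segments fit the same pattern, replace them and everything between them by one segment. It fits that pattern by convexity. Repeating this leaves at most $|\mathcal T|$ segments. □

The family $\mathcal T$ does not depend on the vectors $a_p$. This allows rapid mixing to be deduced from a statement about nearby tables.

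**Proposition 3.3.** Let $\pi$ be $N$-regular and let $\mathcal M=-\mathcal M\subset M_9$. Suppose any $x,y\in S_0$ with $\|x-y\|\le18$ are joined by moves of $\mathcal M$ through tables of $S_0$ within distance $48$ of $x$. Then the chain with moves $\mathcal M$ mixes rapidly.

*Proof.* We may assume $|S_0|\ge2$. We will use that $Z^G$ has at most $(2c+1)^k$ vectors of norm at most $k$.

*The paths.* Given $x\ne y$ in $S_0$, apply Proposition 3.2 to $a_p=(y_p-x_p)(1,p)$. For $\lambda\in Q$ define

$$\xi_p=x_p+\lambda_p(y_p-x_p),\qquad\bar\xi=x+y-\xi .$$

Both $\xi$ and $\bar\xi$ lie in $P$. Along one segment $\xi$ travels a distance at most $\|x-y\|\le N$. Cutting each segment into $N$ equal parts gives points $x=\xi^0,\xi^1,\dots,\xi^n=y$ with $n\le N|\mathcal T|$ and $\|\xi^j-\xi^{j+1}\|\le1$. Each has a pattern $\tau^j\in\mathcal T$ such that

$$(\xi^j_p,\bar\xi^j_p)=(x_p,y_p)\ \text{ if }\tau^j_p=0,\qquad(\xi^j_p,\bar\xi^j_p)=(y_p,x_p)\ \text{ if }\tau^j_p=1.\tag{3}$$

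Only starred coordinates can be nonintegral. Proposition 3.1 therefore gives tables $u^j,\bar u^j\in S_0$ within distance $9$ of $\xi^j,\bar\xi^j$ respectively. We take $u^0=x$ and $u^n=y$.

The distance $\|u^j-u^{j+1}\|$ is even and at most $19$, so the hypothesis joins $u^j$ to $u^{j+1}$. Concatenate these paths and erase loops to obtain $\gamma_{xy}$. Its tables lie in $n$ balls of radius $48$, so its length is at most

$$\ell:=N|\mathcal T|(2c+1)^{48}.$$

*The encoding.* Fix $v\in S_0$. For each pair $(x,y)$ with $v\in\gamma_{xy}$, choose $j$ with $\|v-\xi^j\|\le57$, and record:

- the table $\bar u^j\in S_0$;
- the pattern $\tau^j$ and the values $x_p,y_p$ at its stars;
- the restrictions of $v-\xi^j$ and $\bar u^j-\bar\xi^j$ to the unstarred cells, which are integer vectors of norm at most $57$ and $9$.

Together with $v$, the record determines $\xi^j$ and $\bar\xi^j$ off the stars, and so determines $(x,y)$ by (3). Hence any one table occurs as $\bar u^j$ for at most

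$$R:=|\mathcal T|(N+1)^8(2c+1)^{66}$$

pairs $(x,y)$.

*The weights.* Let $\varphi_p$ be the piecewise linear interpolation of $\log w_p$, and put $\varphi(\xi)=\sum_p\varphi_p(\xi_p)$. Each $\varphi_p$ is concave, with slopes at most $\log N$ in absolute value. Thus

$$\varphi(x)+\varphi(y)\le\varphi(\xi^j)+\varphi(\bar\xi^j)\le\varphi(v)+\varphi(\bar u^j)+66\log N .$$

This says $\pi(x)\pi(y)\le N^{66}\pi(v)\pi(\bar u^j)$. Summing over the pairs gives

$$\sum_{\gamma_{xy}\ni v}\pi(x)\pi(y)\le RN^{66}\pi(v).$$

A transition between distinct tables has $\pi(v)K(v,v')=\min\{\pi(v),\pi(v')\}/(2|\mathcal M|)$. Applying the last display at its less probable endpoint, we may take $\varrho=2|\mathcal M|RN^{66}$ in (2).

Since $|\mathcal M|\le(2c+1)^{18}$ and $c\le N$, both $\varrho$ and $\ell$ are at most fixed powers of $N$. Finally, $|S_0|\le2^N$, and two tables differ in weight by a factor at most $N^N$. So $\min\pi\ge(2N)^{-N}$, and (2) gives (1). □

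## 4. Logistic Regression

We now take $G=\{1,\dots,c\}$ and allow empty columns. For $x,y\in S_0$ put

$$D_i=\sum_{j\le i}(x_j-y_j),\qquad L=\frac12\sum_i|D_i| .$$

**Theorem 4.1.** Let $m=1$, and let the column sums $b_i\ge0$ and the statistics $t$ be arbitrary.

(a) Any $x,y\in S_0$ are joined through $S_1$ by $L$ moves of $M$, and fewer moves do not suffice. The path can be chosen so that each of its tables has at most two entries $-1$ and is within distance $2\|x-y\|+12$ of $x$.

(b) The chain with moves $M$ mixes rapidly for every $N$-regular distribution on $S_1$. In particular, if all column sums are positive, it satisfies (1) on $S_0$ for the uniform and hypergeometric distributions, with $N\ge2$ the sample size.

*Proof.* We have $D_0=D_c=0$ and $y-x=\sum_iD_i\delta_i$. Each $\delta_i$ raises the weighted sum by $1$, so $\sum_iD_i=0$. Thus $y-x$ consists of $L$ right steps $\delta_i$, at indices with $D_i>0$, and $L$ left steps $-\delta_i$, at indices with $D_i<0$. One move changes $\sum_i|D_i|$ by at most $2$, so $L$ moves are necessary.

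We first order the right steps. For each level $k\ge1$ and each maximal interval $[i,j-1]$ on which $D\ge k$, form the group

$$\delta_i+\dots+\delta_{j-1}=e_j-e_i .$$

These groups partition the right steps. At most $\max\{D_i-D_{i-1},0\}=\max\{x_i-y_i,0\}$ groups begin at column $i$. Likewise at most $\max\{y_j-x_j,0\}$ groups end at column $j$. Adding the groups to $x$ one at a time therefore produces vectors that lie coordinatewise between $x$ and $y$.

Suppose the group $e_j-e_i$ is to be added to such a vector $v$. Then $v_i\ge1$ and $v_j<b_j$. We order its steps in rounds. A round starts from $v'=v-e_i+e_{i'}$, where at first $i'=i$. Let $r\in(i',j]$ be the first column with $v'_r<b_r$. Let $i'=a_0<\dots<a_s=r$ be the nonempty columns of $[i',r]$, so that $a_1,\dots,a_{s-1}$ are full. For $k=s,s-1,\dots,1$, carry one success from $a_{k-1}$ to $a_k$, one column at a time. The vectors visited are

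$$v'+(e_r-e_{a_k})+(e_g-e_{a_{k-1}}),\qquad a_{k-1}\le g\le a_k .$$

They are within distance $6$ of $v$. They obey the bounds $0$ and $b$, except that $g$ may be an empty column holding one success. The round ends at $v-e_i+e_r$. If $r<j$, the next round has $i'=r$.

Let $\rho^n$ be the sum of the first $n$ right steps in this order. Order the left steps by the mirror image of the construction, and let $\lambda^n$ be the sum of the first $n$ of them. Put

$$x^n=x+\rho^n+\lambda^n\qquad(0\le n\le L).$$

Consecutive vectors differ by $\delta_i-\delta_j$ with $D_i>0>D_j$, which is a move of $M$.

To check the bounds, note that column $j$ is affected only by steps with index $j-1$ or $j$. If $D_{j-1}$ and $D_j$ have strictly opposite signs, all these steps change column $j$ in the same direction, so $x^n_j$ lies between $x_j$ and $y_j$. Otherwise only one kind of step affects the column, and $x^n_j$ equals $(x+\rho^n)_j$ or $(x+\lambda^n)_j$. Hence $x^n\in S_1$, and at most two empty columns are occupied. Each of $\|\rho^n\|$ and $\|\lambda^n\|$ is at most $\|x-y\|+6$. This proves (a).

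For (b), apply (a) with the positive column sums $b^+$. Tables of $S_1$ at distance at most $18$ are then joined inside $S_1$, within distance $2\cdot18+12=48$ of the first. Proposition 3.3 applies. □

**Example 4.1** (Two negative entries are needed). Take $b=(1,0,1,0,1,0,1)$. The theorem gives the path

$$e_1+e_7\ \to\ e_2+e_6\ \to\ e_3+e_5 .$$

Its first move is the only move of $M$ available from $e_1+e_7$, and it creates two entries $-1$.

**Example 4.2** (Dependence on the sample size). With $b=(n,2n,n)$, the tables $(n,0,n)$ and $(0,2n,0)$ are $n$ moves apart. So the power of $N$ in (1) cannot be replaced by a power of $\log N$. Windisch (2016) studies this effect for general Markov bases.

When there are empty columns, the weights $\binom{b_i^+}{x_i}$ on $S_1$ restrict to the hypergeometric weights on $S_0$. Part (b) bounds the time to equilibrium on $S_1$. It gives no lower bound on the fraction of time spent in $S_0$.

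## 5. Several Covariates

For two covariates we verify the hypothesis of Proposition 3.3 by distance reduction, the method of Takemura and Aoki (2005) that Hara, Takemura, and Yoshida (2010) also use.

**Theorem 5.1.** Let $m=2$ and let $\pi$ be $N$-regular on $S_0$. If all $b_p\ge1$, the chain with moves $M_9$ mixes rapidly. If all $b_p\ge2$, the chain with the parallelogram moves $M_2$ mixes rapidly.

*Proof.* The first assertion is immediate from Proposition 3.3. For the second, we show that distinct $x,y\in S_0$ can be brought closer by at least $2$ by applying one move of $M_2$ to one of them. Tables at distance at most $18$ are then joined by at most nine moves of norm $4$, and Proposition 3.3 applies.

Let $U=\{p:x_p>y_p\}$ and $V=\{p:x_p<y_p\}$. Since $Tx=Ty$, there is an identity

$$p_1+\dots+p_k=q_1+\dots+q_k,\qquad p_i\in U,\ q_i\in V,$$

with $k\ge1$ and repetitions allowed. Choose one with $k$ least. Then $k\ge2$. We claim that, after possibly exchanging $x$ and $y$, there are distinct cells $p,p'$ in the first list and a cell $q$ in the second with $r:=p+p'-q\in G$.

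The convex hulls of the two lists meet. An extreme point of their intersection is a vertex of one hull or is interior to an edge of each. In the first case, a cell $q$ of one list lies in the hull of two or three distinct cells of the other. With two cells, $r$ is on the segment between them. With three, Lemma 3.1 gives the claim.

In the second case, take the crossing point as origin. Name the edges $[p,p']$ and $[q',q]$ so that $p'=-\alpha p$ and $q=-\beta q'$ with $0<\alpha,\beta\le1$. Exchanging $x$ and $y$ if necessary, assume $\beta\le\alpha$. Then $r=(1-\alpha)p+\beta q'$ lies in the convex hull of $0,p,q'$, so $r\in G$. This proves the claim.

Now $r\notin U$, since otherwise replacing $p+p'$ by $q+r$ and cancelling $q$ would shorten the identity. Let $z=e_q+e_r-e_p-e_{p'}$. The vectors $x+z$ and $y-z$ can violate their bounds only at $r$.

- If $r\ne q$ and both do so, then $x_r=b_r$ and $y_r=0$, contrary to $r\notin U$.
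- If $r=q$ and both do so, then $x_q\ge b_q-1\ge1$ and $y_q\le1$, contrary to $q\in V$.

So one of them is in $S_0$. In either case the new difference is $x-y+z$. The units at $p,p',q$ lower the norm by $3$, and the unit at $r$ raises it by at most $1$. □

Unlike the case of one covariate, long moves cannot be avoided. Write a parallelogram move as

$$e_{p+u}-e_p+e_{q-u}-e_q .\tag{4}$$

If this vector is nonzero, no positive term cancels a negative one.

**Example 5.1** (Short moves). Fix $k\ge1$ and take $G=\{1,\dots,3k+3\}\times\{1,2,3,4\}$, with any positive column sums. Let $f=(3k+2,\,2k+2,\,k+2,\,0)$. Let $x$ be full on the cells $(i,j)$ with $i\le f_j$, and zero elsewhere. Moving one success from each of $(2k+2,2)$ and $(k+2,3)$ to $(3k+3,1)$ and $(1,4)$ gives a second table with the same statistics.

Suppose $u\ne0$ has both coordinates in $[-k,k]$. One of $\pm u$ either lowers $j$, or fixes $j$ and lowers $i$. Since $f_j\ge f_{j+1}+k$, that step never leads from a full cell to a zero cell. So no move (4) with such a $u$ applies to $x$. The case $k=1$ disproves Conjecture 2 of Hara, Takemura, and Yoshida, which asserts connectivity for $u\in\{0,\pm1\}^m$.

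Their Conjecture 1 asserts that $M_2$ connects $S_0$ for all $m$ and all positive column sums. Its failure for $m=3$ follows directly from Example 4.7 of Kashimura, Numata, and Takemura (2013). That example divides a box into sets $A$ and $B$ such that no sum of two points of $A$ is a sum of two points of $B$, although three points of $A$ have their mean in $B$. With column sums $3$, the table that is full on $A$ and zero on $B$ admits no move of $M_2$, and it is not the only table in $S_0$.

With four covariates, larger moves of any fixed size fail as well.

**Theorem 5.2.** Let $m\ge4$ and $k\ge1$. There are a box $G\subset Z^m$, positive column sums, and statistics $t$ for which $M_k$ does not connect $S_0$.

*Proof.* It suffices to treat $m=4$. Indeed, if all successes of one table are at the lowest level of each further covariate, the same is true throughout $S_0$.

Take an odd $a\ge\max\{3,k\}$ and put $n=a+2$. Let $G=\{0,\dots,n\}^4$, with all column sums $a+1$. Define the affine function

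$$F(s)=n\big(as_1+(a+1)s_2-s_3\big)+a(a+1)(s_3+s_4-n).$$

Since $n$ is prime to $a(a+1)$, a zero of $F$ in $G$ has $s_3+s_4=jn$ for an integer $j\ge0$, and then

$$as_1+(a+1)s_2=s_3-(j-1)a(a+1).$$

For $j\ge2$ the right side is negative, because $s_3\le jn$ and $a(a+1)>2n$. For $j=0$ we get $(s_1,s_2)=(a+1,0)$ or $(0,a)$. For $j=1$ the right side is at most $n<2a$, so $s_1+s_2\le1$. The zeros are therefore

$$p_1=(a+1,0,0,0),\quad p_2=(0,1,a+1,1),\quad p_3=(0,0,0,n),$$
$$q_1=(0,a,0,0),\quad q_2=(1,0,a,2).$$

Their affine span has dimension three. So every integer affine relation among them is an integer multiple of

$$p_1+ap_2+p_3=q_1+(a+1)q_2 .$$

Let $x$ be full where $F<0$, zero where $F>0$, and equal to $e_{p_1}+ae_{p_2}+e_{p_3}$ on the zeros. Put $t=Tx$. The sum $\sum_pF(p)y_p$ is constant for $y\in S_0$, and $x$ minimizes it over all $0\le y\le b$. Hence every table of $S_0$ agrees with $x$ where $F\ne0$. Nonnegativity at $p_1$ and $q_1$ leaves exactly one other table, equal to $e_{q_1}+(a+1)e_{q_2}$ on the zeros. Reaching it relocates $a+2>k$ successes. □

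With $a=3$, split this box according to whether $x_p>0$. Equal sums of $j$ points from the two parts occur for $j=5$ and for no $j\le4$. By Lemma 2.12 of Kashimura, Numata, and Takemura (2013), this disproves their Conjecture 5.1, which for a box in $Z^d$ would derive separation by hyperplanes from the absence of such sums for $j\le d$.

A relaxation repairs all these examples. Call a move (4) *adjacent* if $u$ is a coordinate unit vector. For $m=1$ these are the moves $M$. The *deficit* of a vector $x\ge0$ is $\sum_p\max\{x_p-b_p,0\}$, the total size of the negative entries in the bottom row. Here these entries may occur in any column.

**Theorem 5.3.** For any $m$ and any column sums $b_p\ge0$, adjacent moves join any two tables of $S_0$ through tables with nonnegative top row and deficit at most $m+1$. In this statement $m+1$ cannot be replaced by $m-1$.

*Proof.* Let $x^0$ be the coordinatewise minimum of distinct $x,y\in S_0$. Write $x=x^0+\sum_{j\le k}e_{p_j}$ and $y=x^0+\sum_{j\le k}e_{q_j}$. The polytope

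$$\Big\{\lambda\in[0,1]^k:\sum_j\lambda_j(q_j-p_j)=0\Big\}$$

has a path of edges from $\mathbf 0$ to $\mathbf 1$. At each vertex $\lambda$ of the path, the points $p_j+\lambda_j(q_j-p_j)$ have the integer sum $\sum_jp_j$. Round their coordinates up or down, preserving this sum, to obtain cells $r_j\in G$. Associate with $\lambda$ the vector $x^0+\sum_je_{r_j}$.

For consecutive vertices, the lists $(r_j)$ and $(r'_j)$ satisfy $r_j=r'_j\in\{p_j,q_j\}$ outside a set $J$ of at most $m+1$ indices. The lists have the same sum. So if they differ in some coordinate, one $r_j$ with $j\in J$ is too low in that coordinate and another is too high. Move each by one unit toward its target. This changes the table by an adjacent move or not at all, and repetition turns one list into the other. Throughout,

$$x^0+\sum_{j\notin J}e_{r_j}\le\max\{x,y\}\le b,$$

so the deficit is at most $|J|\le m+1$.

Example 4.1 gives the lower bound for $m=1$. For $m\ge2$ take $G=\{0,\dots,2m\}^m$. Let $h_i$ be $2m$ times the $i$th coordinate vector, and let $g=(2,\dots,2)$. Put $b_{h_i}=1$, $b_g=m$, and $b_p=0$ elsewhere. Consider a path from $\sum_ie_{h_i}$ to $me_g$.

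While a success is at $h_i$, all the others have $i$th coordinate $0$. So one move later no success is at $g$. The first table with no success at any $h_i$ therefore has all $m$ successes in empty columns, and its deficit is $m$. □

Three questions remain open here. The first is the true order of the mixing time in Theorem 4.1. The second is whether $M_2$ mixes rapidly for two covariates when column sums equal to $1$ are allowed, a case in which connectivity is known but Theorem 5.1 needs $M_9$. The third is whether some fixed $M_k$ connects $S_0$ for three covariates and all positive column sums.

## References

[1] Beck, J., and Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, **3**, 1–8.

[2] Bhakta, P., Cousins, B., Fahrbach, M., and Randall, D. (2017). Approximately sampling elements with fixed rank in graded posets. *Proceedings of the 28th ACM–SIAM Symposium on Discrete Algorithms*, 1828–1838.

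[3] Chen, Y., Dinwoodie, I., Dobra, A., and Huber, M. (2005). Lattice points, contingency tables, and sampling. *Contemporary Mathematics*, **374**, 65–78.

[4] Grinberg, V. S., and Sevast'yanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications*, **14**, 125–126.

[5] Hara, H., Takemura, A., and Yoshida, R. (2010). On connectivity of fibers with positive marginals in multiple logistic regression. *Journal of Multivariate Analysis*, **101**, 909–925. Numbering follows arXiv:0810.1793.

[6] Jerrum, M., and Sinclair, A. (1989). Approximating the permanent. *SIAM Journal on Computing*, **18**, 1149–1178.

[7] Kashimura, T., Numata, Y., and Takemura, A. (2013). Separation of integer points by a hyperplane under some weak notions of discrete convexity. *Discrete Mathematics*, **313**, 8–18. Numbering follows arXiv:1002.2839.

[8] Mehta, C. R., Patel, N. R., and Senchaudhuri, P. (2000). Efficient Monte Carlo methods for conditional logistic regression. *Journal of the American Statistical Association*, **95**, 99–108.

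[9] Morris, B., and Sinclair, A. (2004). Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, **34**, 195–226.

[10] Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, **1**, 351–370.

[11] Takemura, A., and Aoki, S. (2005). Distance-reducing Markov bases for sampling from a discrete sample space. *Bernoulli*, **11**, 793–813.

[12] Windisch, T. (2016). Rapid mixing and Markov bases. *SIAM Journal on Discrete Mathematics*, **30**, 2130–2145.
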